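# Sparse Kernel Observers: When Random Point Sensors of Arbitrarily Low Density Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how sparse a set of fixed point sensors can be and still observe a linearly evolving field on a large or unbounded domain. For dynamics with arbitrary coefficients that couple neighbors in a graph of subexponential growth, we prove a dichotomy. If no eigenfunction has finite support, independently placed sensors of every positive density almost surely recover every node from finitely many readings. Otherwise no density below one does. For stationary kernel models with $M<\infty$ degrees of freedom and cyclic index $l$ per unit volume, the critical density of stationary placements lies between $l$ and $l\log(eM/l)$, and both bounds are attained up to a constant factor. If a logarithmic potential of such a model is bounded, Poisson sensors of small density $N$ filter the noisy field at a given point with error $\exp(O(N^{-1}\log N^{-1}))$, with high probability. If the model has a uniformly expanding invariant subspace, every stationary placement has error at least $\exp(c/N)$ with constant probability. We apply the results to an unstable diffusion driven by Gaussian-process noise and to the control of heterogeneous lattice diffusions.

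## 1 Introduction

Many sensing problems concern a field that extends much farther than any instrument can see. Ocean temperature, the concentration of a pollutant and the state of a large network are examples. On such domains the natural budget is a number of sensors per unit volume. Because the field evolves, a fixed sensor gradually collects information about places it does not touch. The question is how far this exchange of space for time can be pushed.

Kingravi, Maske and Chowdhary [1, 2] posed this question for kernel models whose weights follow linear dynamics. They proposed two criteria: a covering condition called shadedness, and the cyclic index, which is the largest geometric multiplicity of an eigenvalue. In finite dimensions the cyclic index is the least number of unrestricted linear sensors [3]. Choosing the fewest point sensors is a hard combinatorial problem [4, 5], for which zero forcing gives a sufficient condition [6]. On unbounded domains, dynamical sampling has established space–time trade-offs for convolution dynamics and structured sensor sets [7, 8, 9]. The closest result we know is that of Ulanovskii and Zlotnikov [10]. For families of even kernels on the line, they obtain uniformly stable recovery of bandlimited signals from sets that may have arbitrarily low density. Random space–time sampling has been analyzed in finite dimensions [11, 12]. It is also known that control cost can be exponential in the number of modes per input [13, 14], and related upper bounds exist for symmetric dynamics with dense Gaussian inputs [15]. We know of no earlier result that determines, for general non-normal or heterogeneous dynamics, whether fixed point sensors need a positive minimum density.

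In this paper we answer that question for two classes of models. In both, localized eigenfunctions are the only obstruction. Once a sensor set detects them, an arbitrarily sparse random addition observes everything else. The first class consists of local dynamics with arbitrary coefficients on graphs of subexponential growth, where localized means finitely supported (Theorem 2.1). The second consists of stationary kernel models with finitely many degrees of freedom per unit volume, where localized means square integrable (Theorem 2.2). Here interactions may have infinite range and the domain may grow exponentially. For this class we also bound the price of sparsity under noise from above and below, under the spectral hypotheses of Theorem 2.3.

The proofs count polynomial relations among the time series of different sensors, in the spirit of minimal polynomial bases [16]. A leave-one-out argument shows that a typical location takes part in such a relation, and independence shows that the relations have no common root. The leave-one-out count is the sampling lemma of Clarkson and of Gärtner and Welzl [17]. Bounding the dimension of a solution space by its boundary values is the argument of Delyon and Souillard [18].

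Section 2.1 formulates the problem and Section 2.2 proves the main results. Section 3 applies them to a prediction problem and a control problem.

## 2 Sparse Kernel Observers

### 2.1 Problem Formulation

We consider a field on a domain $\Omega$, read by sensors at a set $S$:

$$f_{t+1}=\mathcal Af_t+\eta_t,\qquad \text{readings } f_t(y)+\zeta_t(y),\quad y\in S. \tag{1}$$

The operator $\mathcal A$ is linear and known. The noises are centered and Gaussian, and they are independent of each other, of $S$, and across time. We use complex scalars; for a real model one takes real parts. Write $e_x$ for evaluation at $x$, and $T\varphi=\varphi\circ\mathcal A$ for the action of the dynamics on linear functionals.

**Network models.** Here $\Omega$ is the vertex set of a countable, locally finite graph. We have $(\mathcal Af)(y)=\sum_wA_{yw}f(w)$, with $A_{yw}=0$ unless $w=y$ or $w$ is adjacent to $y$. The coefficients are otherwise arbitrary, and states are arbitrary functions on $\Omega$. Both noises are white with unit variance. A *readout* is a finite linear combination of the $e_y$, $y\in S$.

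**Stationary kernel models.** Here $(\Omega,\mu)$ is a standard measure space with a transitive group $G$ of measure-preserving symmetries. We assume that the translates of a set $\Omega_0$ of measure one under a countable subgroup $\Gamma$ partition $\Omega$. This covers Euclidean spaces, Cayley graphs and, with $\Gamma$ trivial, spheres. The space $\mathcal H$ is a nonzero closed subspace of $L^2(\mu)$ with a $G$-invariant reproducing kernel $k$. The operator $\mathcal A$ is bounded on $\mathcal H$ and commutes with $G$. The noise $\eta_t$ has covariance $k$, so $\varphi(\eta_t)$ has variance $\|\varphi\|^2$ for $\varphi$ in the dual space $\mathcal H'$.

A closed $G$-invariant subspace $\mathcal V\subset\mathcal H$ has a kernel $k_{\mathcal V}$ that is constant on the diagonal. This constant is its dimension per unit volume, written $\dim\mathcal V$. Put

$$M=\dim\mathcal H=k(x,x),\qquad l=\sup_{\lambda\in\mathbb C}\ \dim\ker(\mathcal A-\lambda).$$

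When $\Gamma$ is trivial, these are the number of basis functions and the cyclic index of [1]. For functions on $\mathbb R^d$ with spectrum in a set $E$ we have $M=|E|/(2\pi)^d$. In that case $l=0$ exactly when every level set of the symbol of $\mathcal A$ in $E$ is null.

A *placement of density $N$* is a random multiset $S$ with $G$-invariant law and intensity measure $N\mu$. To allow correlated sensor noise, fix a $G$-invariant kernel $\kappa$ with a separable RKHS, such that $\kappa-k$ is positive semidefinite and $\kappa(\cdot,x)\in L^2(\mu)$. One may take $\kappa=k$. Let $\kappa_0=\kappa(x,x)$, and let $\mathcal U(S)$ be the completion of the finitely supported weights on $S$ in the norm

$$\|u\|^2=\sum_y|u_y|^2+\sum_{y,w}u_y\bar u_w\,\kappa(y,w).$$

We assume that $\sum u_y\zeta_t(y)$ has variance at most $\|u\|^2$. The map $Bu=\sum u_ye_y$ is a contraction from $\mathcal U(S)$ to $\mathcal H'$, and its values are the *readouts*.

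The inclusion $J:\mathcal U(S)\to\ell^2(S)$ is a contraction with dense range. It is almost surely injective. Indeed, the members of a countable total family of functions $\kappa(\cdot,w)$ almost surely have square-summable samples on $S$, so the quadratic form above is closable.

**Definition 2.1 (Recoverable point).** A point $x$ is *recoverable in window $L$* if each of $e_x,Te_x,\dots,T^Le_x$ has the form $\sum_{t=0}^LT^tb_t$ with readouts $b_t$. It is *recoverable* if this holds for some $L$.

Without noise, the time series at a recoverable point is thus an exact linear function of the readings taken during the same window. With noise, start from $f_0=0$ and define

$$\mathcal E(x,S)=\sup_t\ \inf\ \mathbb E\,|f_t(x)-\hat f|^2 .$$

The infimum is over finite linear combinations $\hat f$ of readings up to time $t$, and the expectation is over the noise only. Recoverability implies $\mathcal E(x,S)<\infty$, even for unstable dynamics, because the identity for $T^Le_x$ gives an estimator whose error involves only the noise of the last $L+1$ steps.

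**Definition 2.2 (Shading).** A set *shades* a family of eigenfunctions if no member of the family vanishes identically on it.

We borrow the word from [1], where it refers to kernel centers. The reference to eigenfunctions is needed: the row $(1,1)$ covers two centers, yet misses the eigenvector $(1,-1)$ of $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$.

### 2.2 Theoretical Results

We first reduce recoverability to the absence of common roots. We then treat network models in Theorem 2.1, stationary models in Theorem 2.2, and the size of the error in Theorem 2.3.

Let $\mathcal P_L(x,S)$ be the vector space of polynomials $q(s)$ of degree at most $L$ such that

$$q(T)e_x=\sum_{t=0}^LT^tb_t\quad\text{for some readouts } b_t .$$

It increases with $S$, and multiplication by a polynomial of degree at most $j$ maps $\mathcal P_L$ into $\mathcal P_{L+j}$. Call $\lambda\in\mathbb C\cup\{\infty\}$ *blind at order $L$* if every $q\in\mathcal P_L$ vanishes at $\lambda$, where $q(\infty)$ means the coefficient of $s^L$. A value that is not blind at one order is not blind at any higher order.

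**Lemma 2.1.** *If no value is blind at order $L$, then $x$ is recoverable in window $2L$.*

*Proof.* Choose $q_1\in\mathcal P_L$ of degree $L$. A complex vector space is not a finite union of proper subspaces, so some $q_2\in\mathcal P_L$ is nonzero at every root of $q_1$. Every polynomial of degree at most $2L$ can then be written as $aq_1+bq_2$ with $\deg b<L$, which forces $\deg a\le L$. Hence it lies in $\mathcal P_{2L}$. ∎

Our first theorem needs no symmetry, genericity or stability.

**Theorem 2.1.** *In a network model, let $\Lambda_R$ be the ball of radius $R$ about $x$, and let $V=|\Lambda_R|$. Suppose that a fixed, possibly empty, set $S_0$ shades the eigenfunctions supported in $\Lambda_R$. Form $S$ by adding each vertex to $S_0$ independently with probability $p>0$. Then $x$ is recoverable from $S\cap\Lambda_R$ with probability at least*

$$1-4V^2\,2^{-pR/10}.$$

*Proof.* Fix $\lambda\in\mathbb C\cup\{\infty\}$, and let $\mathcal O$ be the ring of rational functions of $s$ with no pole at $\lambda$. It is a local principal ideal domain. So if a module has $D$ generators, each of its submodules has at most $D$. By Nakayama's lemma, every generating set of such a submodule contains a generating subset of size at most $D$.

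In $\mathcal O^{\Lambda_R}$, with basis $(\delta_y)$, consider the vectors

$$\rho_y=s\,\delta_y-\sum_wA_{yw}\delta_w,\qquad y\in\Lambda_{R-1},$$

divided by $s$ when $\lambda=\infty$. For a sensor set $S'\supset S_0$, take the quotient by the $\rho_y$ and by the $\delta_y$ with $y\in S'\cap\Lambda_R$. Call $y$ *live* if $\delta_y\ne0$ in this quotient.

*Step 1. If $x$ is not live, then $\lambda$ is not blind at large orders.* Write $\delta_x=\sum_{y\in S'\cap\Lambda_R}a_y\delta_y+\sum c_y\rho_y$ over $\mathcal O$, and clear denominators with a polynomial $q$. For finite $\lambda$ we may take $q(\lambda)\neq0$. For $\lambda=\infty$ we have $\deg(qa_y)\le\deg q$. The substitution $s^t\delta_y\mapsto T^te_y$ annihilates polynomial multiples of $s\delta_y-\sum A_{yw}\delta_w$, and gives the required relation.

*Step 2. For $r\le R-2$, the $\delta_y$ with $y\in\Lambda_r$ lie in the submodule generated by the live vertices of the shell $\Lambda_{r+2}\setminus\Lambda_r$.* Consider the coefficients of the $\rho_y$, $y\in\Lambda_{r+1}$, in the columns $\Lambda_r\setminus S_0$. At $s=\lambda$ this matrix has full column rank. For $\lambda=\infty$ it contains an identity matrix. For finite $\lambda$, a null vector extended by zero would be an eigenfunction supported in $\Lambda_r\setminus S_0$. Some maximal minor is therefore a unit of $\mathcal O$, and we can solve the corresponding relations for the $\delta_y$ with $y\in\Lambda_r\setminus S_0$.

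*Step 3. After random sensors of density $p/2$ are added to $S_0$, the vertex $x$ is live with probability at most $\pi=2V2^{-pR/10}$.* Put $m=\lceil4/p\rceil\le5/p$ and $n=\lfloor R/2m\rfloor$. We add the sensors from the outside inward. Let $D_j$ be the least number of generators of the submodule generated by $\Lambda_{2mj}$, once the random sensors outside $\Lambda_{2mj}$ have been added. Then $D_n\le V$.

Condition on those sensors. Let $Z=\Lambda_{2mj}\setminus\Lambda_{2m(j-1)}$, and let $Y$ be the random sensors in $Z$. Call $y\in Z$ *new* if $\delta_y$ is not in the submodule generated by $Y\setminus\{y\}$. A new point of $Y$ belongs to every subset of $Y$ that generates the same submodule as $Y$. So $Y$ has at most $D_j$ new points. Whether $y$ is new is independent of whether $y\in Y$, and therefore

$$\tfrac p2\,\mathbb E\,\#\{y\in Z:\ y\text{ is new}\}\le D_j .$$

Every vertex of $Z$ that remains live after $Y$ is added is new. The annulus $Z$ consists of $m$ disjoint shells of width two. Step 2, applied to the shell with the fewest live vertices, gives $\mathbb ED_{j-1}\le 2D_j/(pm)\le D_j/2$. Hence $\mathbb P(D_0\ge1)\le V2^{-n}\le\pi$.

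*Step 4. All values of $\lambda$ at once.* The random sensors can be coupled to contain two independent sets of density $p/2$. Except with probability $\pi$, the first set makes $x$ not live for $\lambda=\infty$. After the coordinates of the sensors are deleted, $\delta_x$ then lies in the span of the $\rho_y$ over $\mathbb C(s)$. By Cramer's rule, a nonzero minor $q_0$ of the pencil $sI-A$ serves as a common denominator, and $\deg q_0\le V$. Thus $q_0\in\mathcal P_L$ for large $L$, and only roots of $q_0$ can remain blind.

These roots are independent of the second set, which removes each of them except with probability $\pi$. Lemma 2.1 therefore applies except with probability $(V+1)\pi\le4V^22^{-pR/10}$. ∎

**Corollary 2.1.** *(a) Suppose that $\log|\Lambda_R|=o(R)$ about every vertex. If $S_0$ shades all finitely supported eigenfunctions, then for every $p>0$ almost surely every vertex is recoverable. If it does not, then for every $p<1$ some nonzero state is invisible with positive probability.*

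*(b) Suppose that the graph has $M$ vertices and no eigenvector is supported in a ball of radius $R$. Then random sensors of density $p$ make the system observable with probability at least $1-4M^32^{-pR/10}$.*

*Proof.* For (a), let $R\to\infty$ in Theorem 2.1. Conversely, the random sensors miss a given finite support with positive probability. Part (b) is a union bound. ∎

The order $pR$ of the exponent cannot be improved for $p\le1/2$, since a ball in $\mathbb Z$ contains no sensor with probability $(1-p)^{2R+1}$.

The growth condition cannot be dropped either. Take the adjacency operator of the rooted binary tree. It has no finitely supported eigenfunction, as one sees by evaluating it at a child of a deepest vertex of the support. Call every vertex $0$-good. Call a vertex $(n+1)$-good if it has no sensor and each of its children has an $n$-good child. The probabilities of these events satisfy $\theta_{n+1}=(1-p)(1-(1-\theta_n)^2)^2$, so $\theta_n\ge3/4$ for all $n$ when $p\le1/10$. Suppose that the root is $n$-good for all $n$. Give it the value $1$, and pass the opposite value through each child to one grandchild that is again $n$-good for all $n$. Iterating produces a solution of $\mathcal Af=0$ that vanishes on $S$.

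For stationary models, symmetry replaces both locality and slow growth. We use the von Neumann dimension of $\Gamma$-equivariant random Hilbert spaces, that is, of Hilbert modules over the crossed product of $\Gamma$ with the underlying probability space [19, Chapter 1]. It is additive over orthogonal sums, and it vanishes only on spaces that are almost surely zero. For a bounded equivariant map $X$ on $\mathcal V$ it satisfies

$$\dim\mathcal V=\dim\ker X+\dim\overline{X\mathcal V}. \tag{2}$$

A $G$-equivariant random subspace of $\mathcal H$ has dimension $\mathbb E\,k_{\mathcal V}(x,x)$. For a placement of density $N$, both $\ell^2(S)$ and $\mathcal U(S)$ have dimension $N$. We also use Mecke's formula for Poisson placements [20]:

$$\mathbb E\sum_{y\in S}\phi(y,S\setminus y)=N\int\mathbb E\,\phi(x,S)\,d\mu(x),\qquad \phi\ge0 .$$

**Lemma 2.2.** *In a stationary model, fix $x$, $L$ and $\lambda\in\mathbb C\cup\{\infty\}$. Let $S_0$ be a placement that almost surely shades the eigenfunctions in $\mathcal H$ with eigenvalue $\lambda$, if there are any. Let $S_1$ be an independent Poisson placement of density $N$. Then $\lambda$ is blind at order $L$ for $(x,S_0\cup S_1)$ with probability at most $M/(N(L+1))$.*

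*Proof.* Let $N_0$ be the density of $S_0$, and put $S=S_0\cup S_1$. Let $\gamma=\dim\ker(\mathcal A-\lambda)$, with $\gamma=0$ for $\lambda=\infty$. For finite $\lambda$, equation (2) shows that $\ker(T-\lambda)$ also has dimension $\gamma$. Define the spaces of relations

$$\mathcal K_j=\Big\{u(s)=\sum_{t\le j}u_ts^t:\ u_t\in\mathcal U(S),\ \sum_tT^tBu_t=0\Big\},\qquad\mathcal K_{-1}=0 .$$

By (2), $\dim\mathcal K_L\ge(L+1)(N_0+N)-M$. Hence for some $j\le L$,

$$\dim\mathcal K_j-\dim\mathcal K_{j-1}\ge N_0+N-\frac M{L+1}.$$

Consider the evaluation $u\mapsto u(\lambda)$ on $\mathcal K_j$. Its kernel has dimension at most $\dim\mathcal K_{j-1}+\gamma$. For $\lambda=\infty$ the kernel is $\mathcal K_{j-1}$. For finite $\lambda$, write an element of the kernel as $(s-\lambda)v(s)$. Then $\sum T^tBv_t$ lies in $\ker(T-\lambda)$, and it is zero exactly when $v\in\mathcal K_{j-1}$. So the closure $\mathcal R$ of the range of the evaluation satisfies

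$$\dim\mathcal R\ge N_0+N-\gamma-\frac M{L+1}.$$

Applying a relation to an eigenfunction shows that $Bv$ annihilates $\ker(\mathcal A-\lambda)$ for every $v\in\mathcal R$. By shading, the readouts of $S_0$ are dense in the dual of this eigenspace. Thus $\dim(\mathcal R\cap\mathcal U(S_0))\le N_0-\gamma$.

The coordinate map $\mathcal U(S)\to\ell^2(S_1)$ has dense range, so its kernel has dimension $N_0$ and equals $\mathcal U(S_0)$. The closure of the image of $\mathcal R$ therefore has codimension at most $M/(L+1)$ in $\ell^2(S_1)$. In particular, the sensors $y\in S_1$ at which all of $\mathcal R$ vanishes have density at most $M/(L+1)$.

At any other $y\in S_1$, some $u\in\mathcal K_j$ has $u(\lambda)_y\ne0$. The polynomial $u(s)_y$ belongs to $\mathcal P_j(y,S\setminus y)$, so $\lambda$ is not blind for $(y,S\setminus y)$. Mecke's formula now bounds the average over $x\in\Omega_0$ of the probability in the statement. By transitivity that probability does not depend on $x$. ∎

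Let $N_*$ be the infimum of the densities of placements for which each point is almost surely recoverable.

**Theorem 2.2.** *In a stationary kernel model the following hold.*

*(a) Suppose that a placement $S_0$ almost surely shades all eigenfunctions in $\mathcal H$. After an independent Poisson placement of any positive density is added, each point is almost surely recoverable.*

*(b) $l\le N_*\le l\log(eM/l)$, where the right side is $0$ if $l=0$.*

*(c) If $l=0$ and $S$ is Poisson of density $N$, then*

$$\mathbb P(x\text{ is not recoverable in window }2L)\le(L+1)\,2^{-\lfloor N(L+1)/4M\rfloor}.$$

*Conversely, for every $l$ and every placement of density $N$, the probability that $x$ is recoverable in window $L$ is at most $N(L+1)/M$.*

*Proof.* (a) Eigenspaces of distinct eigenvalues are independent, so by (2) their dimensions sum to at most $M$. In particular there are countably many eigenvalues. Split the Poisson placement into independent halves $S_1,S_2$. By Lemma 2.2 with $\lambda=\infty$ and $L\to\infty$, almost surely some $\mathcal P_L(x,S_1)$ contains a polynomial of degree $L$. Its roots are independent of $S_2$. So almost surely each root that is not an eigenvalue is not blind for $S_2$ at large orders. Likewise, almost surely each of the countably many eigenvalues is not blind for $S_0\cup S_2$ at large orders. Lemma 2.1 completes the proof.

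(b) If each point is almost surely recoverable, then almost surely an eigenfunction that vanishes on $S$ vanishes almost everywhere. The readouts are then dense in the dual of each eigenspace, and (2) gives $N\ge l$.

For the upper bound we may assume $l>0$. We construct $S_0$ by adaptive sampling, following an idea of [21]. Let $\mathcal V\subset\mathcal H$ be a closed subspace with kernel $K$, and let $Y$ be Poisson with intensity $\varepsilon K(y,y)\,d\mu(y)$. Put

$$g=\frac1{1+\varepsilon}\sum_{y\in Y}\frac{K(y,x)}{K(y,y)}K(\cdot,y).$$

The sum converges in mean square, with $\mathbb Eg=\frac\varepsilon{1+\varepsilon}K(\cdot,x)$ and $\mathbb E\|g\|^2=\frac\varepsilon{1+\varepsilon}K(x,x)$. It is orthogonal to the subspace $\mathcal V^+\subset\mathcal V$ of functions vanishing on $Y$. Therefore

$$\mathbb E\,k_{\mathcal V^+}(x,x)\le\mathbb E\|K(\cdot,x)-g\|^2=\frac{K(x,x)}{1+\varepsilon}. \tag{3}$$

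Now proceed in rounds $n=0,1,\dots$. Let $K_j^n$ be the kernel of the part of the $j$-th eigenspace that vanishes on the sensors chosen so far. Add Poisson sensors with intensity $\varepsilon\sup_jK_j^n(y,y)\,d\mu(y)$. By (3), $\sum_j\mathbb EK_j^n(x,x)\le M(1+\varepsilon)^{-n}$. So the union $S_0$ of all rounds almost surely shades all eigenfunctions. Its density is at most

$$\sum_{n\ge0}\varepsilon\min\{l,\ M(1+\varepsilon)^{-n}\},$$

which tends to $l\log(M/l)+l$ as $\varepsilon\to0$. Now apply (a).

(c) Let $r=\lfloor N(L+1)/4M\rfloor$, which we may assume positive. Split $S$ into $2r$ independent Poisson placements. By Lemma 2.2, a given value is blind at order $L$ for each of them with probability at most $1/2$. The first $r$ placements supply a polynomial of degree $L$, except with probability $2^{-r}$. The other $r$ remove each of its roots, except with probability $2^{-r}$. Lemma 2.1 gives the bound.

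For the converse, the closed span of the $T^tB\mathcal U(S)$, $t\le L$, has dimension at most $N(L+1)$. This dimension is the mean squared norm of the projection of $e_x$ onto that span. The squared norm equals $M$ whenever $x$ is recoverable in window $L$. ∎

Thus for $l=0$ and $N\ll M$, a window of order $(M/N)\log(M/N)$ suffices, and one of order $M/N$ is necessary.

The bounds in (b) coincide when $\mathcal A=I$. The logarithm is needed in general. Take $\Omega=\mathbb F_2^n\times\mathbb F_2^n$ with the uniform probability measure. For each $a\neq0$, let $(-1)^{a\cdot x}$ and $(-1)^{a\cdot(x+y)}$ span an eigenspace, with distinct eigenvalues for distinct $a$, and let $\mathcal H$ be the sum of these eigenspaces. Then $l=2$ and $M=2^{n+1}-2$. Given at most $n$ sensors $(x_i,y_i)$, some $a\ne0$ makes all the $a\cdot y_i$ equal, and an eigenfunction then vanishes at every sensor. Hence $N_*>\log_2M$.

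We now turn to the size of the error. Let $\operatorname{tr}$ be the trace associated with $\dim$, and let $\log\operatorname{Det}X=\frac12\operatorname{tr}\log X^*X$ be the Fuglede–Kadison determinant [19, Section 3.2]. We give it the value $-\infty$ if $X$ has a kernel. The determinant is multiplicative on injective maps with dense range and monotone on positive operators. It obeys the Schur complement formula and $\operatorname{Det}(I+X^*X)=\operatorname{Det}(I+XX^*)$. Its logarithm is harmonic along analytic families of invertible operators. Define

$$h=M\log(2+2\|\mathcal A\|)-\inf_{|z|\le1}\log\operatorname{Det}(I-z\mathcal A).$$

For a Fourier multiplier with symbol $a$ on the spectrum $E\subset\mathbb R^d$, the log-determinant is $(2\pi)^{-d}\int_E\log|1-za(\xi)|\,d\xi$.

We use three classical theorems. Below, $C$ denotes an absolute constant.

- **Factorization** [22]. An operator-valued trigonometric polynomial $\Phi\ge I$ on a circle equals $\Theta^*\Theta$ there, for a unique polynomial $\Theta$ that is invertible on the closed disc and has $\Theta(0)>0$.
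- **Corona theorem** [23, Appendix 3]. Let $F$ be analytic on the unit disc, with values in the dual of a separable Hilbert space, and let $\delta\le\|F\|\le1$. Then $Fg=1$ for an analytic $g$ with $\sup\|g\|\le C\delta^{-4}$.
- **Net theorem** [24]. Consider a class of sets, each of probability at least $1/2$, that cuts at most $\Pi$ subsets from any $2r$ points. For $r\ge20$ independent samples, the probability that some member contains no sample is at most $2\Pi\,2^{-r/5}$.

**Theorem 2.3.** *Consider a stationary kernel model.*

*(a) Suppose $h<\infty$, and let $S$ be Poisson of density $0<N\le M$. For every $x$ and every $\beta\ge1+2\log(1+\kappa_0)$,*

$$\mathbb P\big(\mathcal E(x,S)>e^{C\beta}\big)\le C\beta^4\exp\Big(-\frac{N\beta}{Ch}\Big).$$

*(b) Suppose that a closed subspace $\mathcal V$ of dimension $m>0$ is invariant under $G$ and $\mathcal A$, and that $\|\mathcal Ag\|\ge\varrho\|g\|$ on $\mathcal V$ with $\varrho>1$. Then for every placement of density $0<N\le m/2$, even with noiseless sensors,*

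$$\mathbb P\Big(\mathcal E(x,S)\ge\frac m4\,\varrho^{\,m/N-4}\Big)\ge\frac13 .$$

*Proof.* (a) *Step 1. Relations of controlled size.* Fix $0<\tau\le1$. On $\mathcal H'\oplus\mathcal U(S)$ put

$$\Xi(z)=[\,I-zT,\ B\,],\qquad\Phi(z)=I+\tau^{-2}\Xi(z)^*\Xi(z).$$

Factor $\Phi=\Theta^*\Theta$ on the circle $|z|=2$. By uniqueness, $\Theta$ is $G$-equivariant. Let $X$ and $U$ be the components of $\Theta^{-1}$ with values in $\mathcal H'$ and $\mathcal U(S)$, and let $Y=\tau^{-1}\Xi\Theta^{-1}$. Then

$$(I-zT)X+BU=\tau Y. \tag{4}$$

The column $(X,U,Y)$ is isometric on the circle and hence contractive inside it. Equivalently, $\Theta^*\Theta\ge\Phi$ on $|z|\le2$.

The operator $UU^*$ is the second diagonal block of $(\Theta^*\Theta)^{-1}$. The Schur complement formula gives

$$\operatorname{Det}(UU^*)=\operatorname{Det}\big((\Theta^*\Theta)_{11}\big)\big/\operatorname{Det}(\Theta^*\Theta).$$

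The numerator is at least $\operatorname{Det}\Phi_{11}\ge\tau^{-2M}\operatorname{Det}(I-z\mathcal A)^2$. By harmonicity, the denominator is at most

$$\max_{|z|=2}\operatorname{Det}(I+\tau^{-2}\Xi\Xi^*)\le\tau^{-2M}(2+2\|\mathcal A\|)^{2M}.$$

Thus $\log\operatorname{Det}(UU^*)\ge-2h$ for $|z|\le1$.

The quadratic form of $(JJ^*)^{-1}$ has diagonal entries $1+\kappa_0$. Jensen's inequality therefore gives $\log\operatorname{Det}(JJ^*)\ge-N\log(1+\kappa_0)$. Let $F_y(z)$ be the row of $JU(z)$ belonging to the sensor $y$, so that $\|F_y\|\le1$ on $|z|\le2$. A second use of Jensen's inequality gives

$$\mathbb E\sum_{y\in S\cap\Omega_0}\log\|F_y(z)\|^2\ge\log\operatorname{Det}(JUU^*J^*)\ge-2h-N\log(1+\kappa_0).$$

Let $F$ be the row of an extra sensor at $x$, computed for the configuration $S\cup\{x\}$. By Mecke's formula and transitivity,

$$\mathbb E\log\frac1{\|F(z)\|}\le\frac hN+\frac12\log(1+\kappa_0),\qquad|z|\le1. \tag{5}$$

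*Step 2. No approximate common root.* Let $r=\lfloor N\beta/4h\rfloor$. Since $h\ge M\log2$, we have $r\le\beta$. We may assume $r\ge20$, since otherwise the claim is trivial. Split $S$ into $r$ independent Poisson placements and apply Step 1 to each. This gives independent, identically distributed rows $F^1,\dots,F^r$. By (5) and Markov's inequality, $\mathbb P(\|F^i(z)\|\ge e^{-\beta})\ge1/2$ for each $|z|\le1$.

Truncate the Taylor series of $F^i$ at degree $n=\lceil2\beta\rceil+2$. On the unit disc the error is at most $2^{-n}\le e^{-\beta}/4$. The squared norm of the truncation is a real polynomial $P_i$ of degree at most $2n$ in $(\operatorname{Re}z,\operatorname{Im}z)$. Apply the net theorem to the samples $P_i$ and the sets

$$\{P:\ P(z)>e^{-2\beta}/4\},\qquad|z|\le1 .$$

Any $2r$ such polynomials produce at most $(Crn)^2$ sign patterns in the plane [25]. So, except with probability $C\beta^42^{-r/5}$,

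$$\max_i\|F^i(z)\|\ge e^{-\beta}/4\quad\text{for all }|z|\le1 .$$

*Step 3. The filter.* On this event the corona theorem gives analytic $g_i$ with $\sum F^ig_i=-1$ and $\sup\|g_i\|\le e^{C\beta}$. Apply (4) for the $i$-th placement to $g_i$, separate the contribution $(F^ig_i)e_x$ of the extra sensor, and sum over $i$. We obtain

$$e_x=(I-zT)\tilde X(z)+B\tilde U(z)-\tau\tilde Y(z).$$

Here $\tilde U$ takes values in $\mathcal U(S)$, and all three functions are bounded by $e^{C\beta}$.

None of these bounds depends on $\tau$. With at least the same probability, the representation therefore exists for infinitely many $\tau\in\{1,\frac12,\frac13,\dots\}$. A weak limit in the Hardy space $H^2$ gives

$$e_x=(I-zT)\sum_jX_jz^j+B\sum_jU_jz^j,\qquad\sum_j\big(\|X_j\|^2+\|U_j\|^2\big)\le e^{C\beta}.$$

Apply the coefficient of $z^j$ to $f_{t-j}$ and sum over $j\le t$. Since $f_0=0$,

$$f_t(x)=\sum_{j<t}X_j(\eta_{t-j-1})+\sum_{j\le t}(BU_j)(f_{t-j}). \tag{6}$$

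Weighting the readings at time $t-j$ by $U_j$ thus leaves an error of variance at most $e^{C\beta}$. Approximating the $U_j$ by finitely supported weights proves (a).

(b) Let $n=\lfloor m/2N\rfloor$. Let $\mathcal V_0$ consist of the $g\in\mathcal V$ for which $g,\mathcal Ag,\dots,\mathcal A^{n-1}g$ vanish on $S$. By (2), $\dim\mathcal V_0\ge m-nN\ge m/2$, and $\mathcal V_1=\mathcal A^{n-1}\mathcal V_0$ has the same dimension. The component of $\eta_0$ in $\mathcal V_0$ is independent of all readings up to time $n$. Hence

$$\mathcal E(x,S)\ge\sup_{g\in\mathcal V_0,\ \|g\|\le1}|(\mathcal A^{n-1}g)(x)|^2\ge\varrho^{2(n-1)}k_{\mathcal V_1}(x,x).$$

The last factor is at most $m$ and has mean at least $m/2$. It is therefore at least $m/4$ with probability at least $1/3$. Finally, $2(n-1)\ge m/N-4$. ∎

## 3 Examples

We give unbounded-domain counterparts of the two problems studied numerically in [1]: prediction of a Gaussian-kernel field, and control of a diffusion.

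### 3.1 Prediction of an unstable Gaussian-process field

The RKHS of a Gaussian or Matérn kernel on $\mathbb R^d$ has infinitely many degrees of freedom per unit volume. The theory still applies, because stable frequencies can be counted as sensor noise.

**Corollary 3.1.** *In (1), let $\eta_t$ be a stationary process on $\mathbb R^d$ whose covariance $k_0$ has a bounded, integrable spectral density, and let $\zeta_t$ be white with unit variance. Let $\mathcal A$ be a Fourier multiplier with bounded symbol $a$. Suppose that for some $0<\theta<1$ the set $E=\{|a|>\theta\}$ has finite measure and every level set of $a$ in $E$ is null. Then for Poisson sensors of any positive density, $\mathcal E(x,S)<\infty$ almost surely at each $x$.*

*If $k_0$ is Gaussian and $a(\xi)=e^{c-b|\xi|^2}$ with $b,c>0$, there are $c_1,c_2>0$ with the following properties for all small $N$.*

- *Poisson sensors of density $N$ give $\mathcal E(x,S)\le\exp(c_2N^{-1}\log N^{-1})$ with probability at least $1-N$.*
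- *Every placement of density $N$ gives $\mathcal E(x,S)\ge\exp(c_1/N)$ with probability at least $1/3$.*

*Proof.* Split the field into its independent parts with frequencies in $E$ and outside $E$. The second part has bounded variance, so we may assume $|E|>0$. Let $\mathcal H$ be the square-integrable functions with spectrum in $E$, and take $\kappa=k+k_0$. Then $l=0$, and the process noise of the first part has covariance at most a constant times $k$.

By Young's convolution inequality, weights $U_j$ applied to the second part at times $t-j$ contribute variance at most $(1-\theta)^{-2}\sum\|U_j\|^2$. The estimators of Theorems 2.2 and 2.3 both have the form (6). Their error bounds therefore persist up to constants when they are applied to the full field.

For $a=e^{c-b|\xi|^2}$, the set of $\xi\in E$ with $a(\xi)$ in an interval of length $\delta$ has measure $O(\delta^{1/2})$, uniformly over intervals. This gives $h<\infty$. The upper bound is Theorem 2.3(a), with $\beta$ a large multiple of $N^{-1}\log N^{-1}$.

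The Gaussian spectral density is bounded below on $E$. So $\eta_t$ is a multiple of a process with covariance $k$ plus an independent remainder, and the remainder can only increase the error. Now apply Theorem 2.3(b) to the functions with spectrum in $\{a\ge e^{c/2}\}$. ∎

This symbol is the unit-time flow of $u_t=b\Delta u+cu$. Irregularity of the placement matters here. On a cubic grid of spacing $\ell>\pi\sqrt{b/c}$, the growing mode $\sin(\pi x_1/\ell)$ vanishes at every sensor.

### 3.2 Control of a heterogeneous diffusion

Consider $w_{t+1}=Aw_t+u_t$ on $\mathbb Z^d$, where $u_t$ is supported on a set $S$ of actuators. Suppose that $A$ couples only nearest neighbors, and that its couplings along the first axis are nonzero in both directions. All other coefficients are arbitrary. This includes explicit schemes for diffusion with spatially varying diffusivity and reaction rate.

**Corollary 3.2.** *Let each site be an actuator independently with probability $p>0$. Almost surely, every finitely supported state can be steered exactly to every other, in finite time and using finitely many actuators.*

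*Proof.* Let $f\neq0$ have finite support, and let $y$ be a point of the support with largest first coordinate. At the next site along the first axis, $f$ vanishes and $A^{\mathsf T}f$ does not. So $A^{\mathsf T}$ has no finitely supported eigenfunction. Apply Corollary 2.1(a) to $\mathcal A=A^{\mathsf T}$, for which $T=A$. For large $L$, both the target and $A^L(Aw_0)$ have the form $\sum_{t\le L}A^tb_t$, with each $b_t$ finitely supported in $S$. The difference of these two expressions gives the inputs. ∎

By Theorem 2.1, with high probability a unit mass at a given site can be produced by the actuators within distance $O(p^{-1}\log p^{-1})$ of it. The implied constant depends only on $d$.

## 4 Conclusions

For local dynamics on graphs of subexponential growth, and for stationary kernel models with finitely many degrees of freedom per unit volume, only localized eigenfunctions force a positive density of fixed point sensors. In stationary models the cyclic index per unit volume determines that density up to a logarithm, which cannot be removed in general. Under the hypotheses of Theorem 2.3, a low density costs accuracy that is exponential in the volume per sensor, up to a logarithm in the exponent.

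The error bounds hold at a given point and in probability. They are not uniform over an unbounded domain, where a Poisson placement has arbitrarily large gaps. For heterogeneous networks we proved that the error is finite but did not bound its size. We also leave open whether the logarithm in Corollary 3.1 is necessary.
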